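# Exact tail asymptotics for Brownian-driven tandem queues with any number of nodes and nonnegatively correlated inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stable Brownian-driven tandem queue with $d$ nodes and intermediate inputs. The covariance matrix of the inputs is positive definite with nonnegative entries, which includes independent inputs. For every $d$ and all stable rates, we prove that the stationary content of the last buffer satisfies $\mathbb P(L_d>x)\sim Cx^{-\beta}e^{-\alpha x}$ with $0<C<\infty$. The rate $\alpha$ solves a convex program, and $\beta$ is given by two survival exponents of zero-drift tandem queues. For $d=3$ we find $\beta$ in closed form. With three independent inputs, its possible values are exactly $0$, $3/2$, $2$, $3$ and all numbers in $[1/2,1)$. This corrects the three-type classification in arXiv:1807.08425. We also obtain joint tail asymptotics for the downstream total contents when their levels differ by constants.

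**MSC (2020):** 60K25, 60J65, 60F10.

## 1. Introduction

The semimartingale reflecting Brownian motion (SRBM) of Harrison and Reiman [13] describes open queueing networks in heavy traffic. Its stationary distribution is rarely explicit, so much work has gone into its tails. In two dimensions these are well understood. Dai and Miyazawa [6] found the exact asymptotics of the marginals, and Franceschi and Kourkova [11] those of the density; see also the recent survey [10]. In higher dimensions, logarithmic asymptotics are available through large deviations, for instance in Chang [4] for intree networks and in Majewski [17] for reflected processes. Miyazawa and Kobayashi [18] formulated conjectures on the marginal tails of a multidimensional SRBM.

For tandem queues, Lieshout and Mandjes [16] treated two nodes, and Miyazawa and Rolski [19] added an intermediate input. The work closest to ours is that of Dai, Dawson and Zhao [5], which we quote from its arXiv version of July 2018. They consider three nodes. Their kernel has no mixed terms, so their inputs are in effect independent. Their Theorem 5.2 asserts that $\mathbb P(L_3>x)\sim Cx^{-\beta}e^{-\alpha x}$ with $\beta\in\{0,\frac12,\frac32\}$, and they ask for an extension to more nodes.

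In this paper we prove that
$$\mathbb P(L_d>x)\sim Cx^{-\beta}e^{-\alpha x}$$
for every $d$, all stable rates, and every positive definite covariance matrix with nonnegative entries, and we identify $\alpha$ and $\beta$. No critical relation between the parameters is excluded. For independent inputs and almost all rates, $\beta\in\{0,\frac32,3,\dots,\frac32(d-1)\}$. At critical rates, $\beta$ is affected by the oblique reflection and can be irrational even for three independent inputs. Theorem 5.2 of [5] is therefore not correct as stated. Remark 5.1 gives counterexamples to both its power and its decay rate.

Our method is probabilistic and has three steps.

(i) A formula of Beneš type [2] and an exponential change of measure reduce the problem to the first $d-1$ nodes, with a penalty on some of their regulators. This is in the spirit of Foley and McDonald [9], who obtained the powers $\frac12$ and $\frac32$ for two-dimensional chains.

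(ii) We find the exact decay of the expected penalty by comparing the system, on successive dyadic time intervals, with a killed zero-drift tandem queue. The exponent is an eigenvalue in logarithmic time, an idea that goes back to Breiman [3].

(iii) We cut time into three pieces and reverse the last one, as Denisov and Wachtel [8] do for random walks in cones. Here the reversal uses the last-passage representation of queues in series (see Glynn and Whitt [12]), in which the reversed system is again a tandem queue.

Section 2 introduces the model and the Beneš formula, and Section 3 the change of measure. Section 4 carries out step (ii). Section 5 proves the main theorem and evaluates $\beta$. Section 6 treats joint tails.

## 2. Model and Preliminaries

There are $d\ge2$ nodes in series, and we put $n=d-1$. Node $i$ has processing rate $c_i$ and exogenous input $\lambda_it+B_i(t)$, where $B$ is a driftless Brownian motion with positive definite covariance matrix $\Sigma$. Put $c_0=0$, $\mu_i=c_i-c_{i-1}-\lambda_i$ and $\xi_i(t)=B_i(t)-\mu_it$. The buffer contents and regulators are given by $Y_0=0$ and
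$$L_i(t)=L_i(0)+\xi_i(t)-Y_{i-1}(t)+Y_i(t),\qquad Y_i(t)=\sup_{s\le t}\big(Y_{i-1}(s)-\xi_i(s)-L_i(0)\big)^+.\tag{2.1}$$
We always assume the stability condition
$$\mu_1+\dots+\mu_k=c_k-(\lambda_1+\dots+\lambda_k)>0,\qquad 1\le k\le d.\tag{2.2}$$
There is then a unique stationary distribution [14], and $L$ denotes a vector with this distribution.

We write $|x|$ for the $\ell^1$ norm, $f(s,t)=f(t)-f(s)$, and $f^*(t)=\sup_{s\le t}|f(s)|$. Positive constants $C,c$ may change from line to line. By (2.1), $(L,Y)$ is a Lipschitz function of $(L(0),\xi)$ in the uniform norm, and
$$|Y(t)|+|L(t)-L(0)|\le C\xi^*(t).\tag{2.3}$$

We next recall the last-passage representation. Let $S_0,\dots,S_n$ be continuous functions vanishing at $0$, called *lines*. A *path* from line $j$ at time $s$ to line $k\ge j$ at time $t$ is a sequence $s=t_j\le\dots\le t_{k+1}=t$. It spends the *stretch* $[t_i,t_{i+1}]$ on line $i$, and its *gain* is $\sum_{i=j}^kS_i(t_i,t_{i+1})$. Let $G_{jk}(s,t)$ be the largest gain. For $0=z_0\le\dots\le z_n$, put
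$$Z_k(t)=\max_{j\le k}\{z_j+G_{jk}(0,t)\},\qquad Y_k(t)=Z_k(t)-z_k-S_k(t).\tag{2.4}$$
Maximizing over the last jump time gives $Y_k(t)=\sup_{s\le t}(Z_{k-1}(s)-S_k(s)-z_k)^+$. Hence, if $S_k-S_{k-1}=\xi_k$ and $z_k-z_{k-1}=L_k(0)$, these $Y_k$ are the regulators in (2.1), and $L_k=Z_k-Z_{k-1}$.

Starting at time $-\infty$ gives a stationary version of the queue on $\mathbb R$, for which
$$L_1(0)+\dots+L_k(0)=\max_{t_1\ge\dots\ge t_k\ge0}\ \sum_{i\le k}\xi_i(-t_i,0).\tag{2.5}$$
The boundary measure $V_d(A)=\mathbb E\int_0^1 1\{L(s)\in A\}\,dY_d(s)$ of this version is carried by $\{y_d=0\}$ and has mass $\mu_1+\dots+\mu_d>0$.

To treat marginal and joint tails together, take $u_0\ge\dots\ge u_n=0$ and define
$$T^u=\min_{0\le k\le n}(L_{k+1}+\dots+L_d-u_k).$$
Define $T^u(t)$ from $L(t)$ in the same way. Note that $T^0=L_d$.

**Lemma 2.1.** *For every measurable $f\ge0$,*
$$\int_{\mathbb R}f(x)\,\mathbb P(T^u>x)\,dx=\int V_d(dy)\int_0^\infty\mathbb E_yf\big(T^u(t)-Y_d(t)\big)\,dt.$$

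*Proof.* In the stationary version, $Y_d(s,0)$ increases continuously from $0$ to $\infty$ as $s$ decreases from $0$ to $-\infty$, by (2.2). A change of variables gives
$$\int_{-\infty}^0f\big(T^u(0)-Y_d(s,0)\big)\,dY_d(s)=\int f(x)1\{x<T^u(0)\}\,dx.$$
Take expectations. By optional projection and the strong Markov property, the integrand on the left may be replaced by $\mathbb E_{L(s)}f(T^u(-s)-Y_d(-s))$. By stationarity, the measure $\mathbb E\int1\{(s,L(s))\in\cdot\}\,dY_d(s)$ equals $ds\otimes V_d$. ∎

## 3. Kernel Equation and Change of Measure

### 3.1. The dominant point

The kernel of the model is
$$\gamma(\theta)=\tfrac12\langle\theta,\Sigma\theta\rangle-\langle\mu,\theta\rangle=\log\mathbb Ee^{\langle\theta,\xi(1)\rangle}.$$
Let $\mathcal D=\{\theta:0\le\theta_1\le\dots\le\theta_d,\ \gamma(\theta)\le0\}$. For a vector $\theta$, put $\theta_0=0$ and
$$\nu=\Sigma\theta-\mu,\qquad \kappa_k=\theta_{k+1}-\theta_k,\qquad v_k=\sum_{i>k}\nu_i\quad(0\le k\le n),\qquad v=\min_kv_k.$$

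**Lemma 3.1.** *The coordinate $\theta_d$ has a unique maximizer on $\mathcal D$. It is the only nonzero $\theta\in\mathcal D$ such that $\gamma(\theta)=0$ and $v_k=v$ whenever $\kappa_k>0$. At this point $v>0$.*

*Proof.* The set $\mathcal D$ is compact. By (2.2), it contains $\varepsilon(1,\dots,1)$ for small $\varepsilon>0$. A point of $\mathcal D$ with $\gamma<0$ can be scaled up. So a maximizer satisfies $\gamma=0$, and it minimizes $\gamma$ over the simplex $\{\kappa_k\ge0,\ \sum\kappa_k=\theta_d\}$. Since $\partial\gamma/\partial\kappa_k=v_k$, it has the stated property.

Conversely, that property gives
$$\theta_dv=\sum_k\kappa_kv_k=\langle\theta,\nu\rangle=\tfrac12\langle\theta,\Sigma\theta\rangle>0.$$
For any other $\theta'\in\mathcal D$, strict convexity yields $0\ge\gamma(\theta')>\langle\nu,\theta'-\theta\rangle\ge v(\theta_d'-\theta_d)$. ∎

From now on, $\theta$ is this maximizer. We set
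$$\alpha=\theta_d,\qquad \mathcal K=\{k:\kappa_k>0\},\qquad \mathcal C=\{k:v_k=v\}=\{k_0<\dots<k_m\},\qquad q=\#\mathcal K-1.\tag{3.1}$$
Thus $\emptyset\ne\mathcal K\subset\mathcal C\subset\{0,\dots,n\}$ and $\sum_k\kappa_k=\alpha$.

**Remark 3.1.** Suppose $\Sigma=\operatorname{diag}(\sigma_i^2)$. Take the greatest convex minorant of the points $(\sum_{i\le k}\sigma_i^2,\sum_{i\le k}\mu_i)$, $0\le k\le n$, and let $g_i>0$ be its slope over the $i$th interval. Then $\theta_i=\min(g_i,\alpha)$ for $i\le n$, where $\alpha>0$ is chosen so that $\gamma(\theta)=0$. Indeed, for this vector $v_0-v_k=\sum_{i\le k}(\sigma_i^2\theta_i-\mu_i)\le0$, with equality if $\kappa_k>0$. In particular, $0\in\mathcal K$ for independent inputs.

Write $\theta^{[k]}=(\theta_1,\dots,\theta_k,0,\dots,0)$. The signs of the covariances enter our proofs only through the condition
$$\gamma(\theta^{[k]})<0\quad\text{for every }k\le n\text{ with }\theta_k>0.\tag{A}$$

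**Lemma 3.2.** *If $\Sigma$ has nonnegative entries, then (A) holds. If (A) holds, then $\int e^{\langle\theta,y\rangle+\varepsilon|y|}V_d(dy)<\infty$ for some $\varepsilon>0$.*

*Proof.* We have $\langle\theta^{[k]},\nu\rangle=\sum_{l<k}\kappa_l(v_l-v_k)\le0$. The first claim follows from
$$\gamma(\theta^{[k]})=\langle\theta^{[k]},\nu\rangle-\tfrac12\langle\theta^{[k]},\Sigma\theta^{[k]}\rangle-\langle\theta^{[k]},\Sigma(\theta-\theta^{[k]})\rangle.$$

Put $\theta'=\theta+\varepsilon(1,\dots,1)$. By (A) and (2.2), we can choose $\varepsilon>0$ and then $b>1$ so that $\gamma(b\theta'^{[k]})<0$ for $1\le k\le n$. Let $(t_i)$ attain the maximum in (2.5) for $k=n$. Using the same times for smaller $k$ shows that $\sum_{k<i\le n}L_i(0)\le\sum_{k<i\le n}\xi_i(-t_i,0)$. Since $\theta'$ is nonnegative and nondecreasing,
$$\sum_{i\le n}\theta_i'L_i(0)\le\sup_{t_1\ge\dots\ge t_n\ge0}\ \sum_{i\le n}\theta_i'\xi_i(-t_i,0).$$
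For fixed times, with $t_{n+1}=0$,
$$\mathbb E\exp\Big(b\sum_{i\le n}\theta'_i\xi_i(-t_i,0)\Big)=\exp\sum_{k=1}^n(t_k-t_{k+1})\gamma(b\theta'^{[k]})\le e^{-ct_1}.$$
Round the times down to integers. The oscillations of $\xi$ over unit intervals have all exponential moments. Hölder's inequality and summation over the integer vectors therefore give $\mathbb E\exp(\sum_{i\le n}\theta_i'L_i(0))<\infty$.

Finally, $L(0)$ is independent of $\xi$ on $[0,1]$. By (2.3), the integral in the lemma is at most the last expectation times $\mathbb E[C\xi^*(1)e^{C\xi^*(1)}]$. ∎

### 3.2. Change of measure

Let $\tilde{\mathbb P}$ have density $e^{\langle\theta,\xi(t)\rangle}$ with respect to $\mathbb P$ up to time $t$. Under $\tilde{\mathbb P}$, $\xi$ has drift $\nu$. Fix $o\in\mathcal K$ and put
$$S_k=\sum_{i>o}\xi_i-\sum_{i>k}\xi_i,\qquad 0\le k\le d.$$
Then $S_k-S_{k-1}=\xi_k$ and $S_o=0$. For $k\le n$, the drift of $S_k$ is $v-v_k\le0$, and it vanishes exactly for $k\in\mathcal C$.

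Let $\bar S$ be the centered version of $(S_0,\dots,S_n)$. By Gaussian regression,
$$S_d(t)=vt+\eta(\bar S(t))+W'(t),$$
where $\eta$ is a linear form and $W'$ is a nondegenerate Brownian motion independent of $\bar S$. Let $g_t$ be the density of $W'(t)$. With $Z$ as in (2.4), define
$$\mathcal Z(t)=\max_{k\le n}\{Z_k(t)+u_k\},\qquad R_t=\exp\Big(-\sum_{k\in\mathcal K}\kappa_k\big[\mathcal Z(t)-z_k-S_k(t)-u_k\big]\Big).$$
Each square bracket is nonnegative. Finally, let
$$J_{z,u}(x)=\int_0^\infty\tilde{\mathbb E}\Big[R_t\,g_t\big(x-vt-\eta(\bar S(t))+\mathcal Z(t)-z_n\big)\Big]dt.\tag{3.2}$$

**Lemma 3.3.** *With $z_k=y_1+\dots+y_k$, for almost every $x$,*
$$\mathbb P(T^u>x)=e^{-\alpha x-\sum_k\kappa_ku_k}\int e^{\langle\theta,y\rangle}J_{z,u}(x)\,V_d(dy).$$

*Proof.* Start from $y$ with $y_d=0$. By (2.1) and (2.4),
$$\Pi:=T^u(t)-Y_d(t)=z_n+S_d(t)-\mathcal Z(t).$$
We have $\langle\theta,\xi\rangle=\sum_k\kappa_k(S_d-S_k)$ and $\langle\theta,y\rangle=\sum_k\kappa_k(z_n-z_k)$. Hence
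$$e^{-\langle\theta,\xi(t)\rangle}=e^{-\alpha\Pi+\langle\theta,y\rangle-\sum\kappa_ku_k}R_t.$$
Change the measure in Lemma 2.1 and integrate out $W'(t)$. ∎

## 4. Asymptotic Analysis of Killed Tandem Queues

### 4.1. Zero drift

Let $X$ be an $m$-node tandem queue as in (2.1), started at $x$ and driven by a driftless Brownian motion $W$ with positive definite covariance $\Gamma$. Given $\mathcal J\subset\{1,\dots,m\}$, kill it at
$$\tau=\inf\{t:X_j(t)=0\text{ for some }j\in\mathcal J\}.$$
Put $I_j(t)=\min_{s\le t}(x_j+W_j(s)-Y_{j-1}(s))$. Then $Y_j=(-I_j)^+$, and $\tau>t$ if and only if $I_j(t)>0$ for all $j\in\mathcal J$. Let $P_t(x,\cdot)=\mathbb P_x(X(t)\in\cdot,\ \tau>t)$ and $E=\{x\in\mathbb R_+^m:x_j>0\text{ for }j\in\mathcal J\}$.

**Lemma 4.1.** *For all $x,x'\in\mathbb R_+^m$ and $t,\varepsilon>0$:*

*(i) $\mathbb P_x(|I_j(t)|\le\varepsilon\sqrt t)\le C\sqrt\varepsilon$;*

*(ii) $\int_0^1\mathbb P_x(X_j(s)\le\varepsilon)\,ds\le C\varepsilon$;*

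*(iii) $\|P_t(x,\cdot)-P_t(x',\cdot)\|_{TV}\le C(|x-x'|/\sqrt t)^{1/4}$;*

*(iv) if $x\in E$, then $P_t(x,\cdot)$ has full support.*

*Proof.* By scaling, take $t=1$.

(i) We may assume $\varepsilon<1$. By the arcsine law, outside an event of probability $C\sqrt\varepsilon$, $W_j$ attains its minimum over $[0,1]$ in $[\varepsilon,1]$. Since $Y_{j-1}$ is nondecreasing, $I_j(1)$ then equals $\min_{[\varepsilon,1]}(x_j+W_j-Y_{j-1})$. Let $W_j^\perp$ be the part of $W_j$ orthogonal to $W_1,\dots,W_{j-1}$. The last minimum is $W_j^\perp(\varepsilon)$ plus an independent variable, so it has a density bounded by $C/\sqrt\varepsilon$.

(ii) Choose $f\in C^2(\mathbb R_+)$ with $f'(0)=0$, $f''\ge1_{[0,\varepsilon]}$ and $0\le f'\le2\varepsilon$. Itô's formula and (2.3) give
$$\tfrac12\Gamma_{jj}\,\mathbb E\int_0^1f''(X_j)\,ds=\mathbb E[f(X_j(1))-f(x_j)]+\mathbb E\int_0^1f'(X_j)\,dY_{j-1}\le C\varepsilon.$$

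(iii) We may assume that $\varepsilon=|x-x'|$ is small. By (ii), there is $s\in[\frac14,\frac12]$ with $\mathbb P_x(\min_jX_j(s)\le\sqrt\varepsilon)\le C\sqrt\varepsilon$. Drive both queues by the same $W$ until time $s$. Their positions, and their variables $I_j$, differ by at most $C\varepsilon$. By (i), outside an event of probability $C\sqrt\varepsilon$, either both are killed, or both are alive with all coordinates larger than $\sqrt\varepsilon/2$.

From time $s$, use the mirror coupling of two Brownian motions with covariance $\Gamma$, started at the two positions. They meet within time $\varepsilon^{3/2}$ except with probability $C\varepsilon^{1/4}$. The probability that either moves by $\sqrt\varepsilon/2$ in that time is at most $C\sqrt\varepsilon$. Outside these events, the queues meet before touching the boundary, and they agree afterwards.

(iv) A linear driving path takes $x$ to any given interior point without killing. Wiener measure charges each neighborhood of this path, and (2.1) is continuous. ∎

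Let $\Phi(x)=e^{|x|}$. Let $\mathcal H$ be the class of functions with
$$|f|\le\Phi,\qquad |f(x)-f(x')|\le|x-x'|^{1/8}\big(\Phi(x)+\Phi(x')\big).$$
It contains $\Phi$ and a positive multiple of each bounded Lipschitz function. For $b>1$, define
$$U_bf(x)=\mathbb E_x\big[f\big(X(b-1)/\sqrt b\big);\ \tau>b-1\big],$$
and let $U_1$ be the identity. By scaling, $U_bU_{b'}=U_{bb'}$. By (2.3), uniformly in $b\ge1$,
$$\mathbb E_x\Phi\big(X(b-1)/\sqrt b\big)^2\le Ce^{2|x|/\sqrt b}.\tag{4.1}$$

We use the Krein–Rutman theorem [15] in the following form. If a compact positive operator on a Banach lattice has positive spectral radius, then this radius is an eigenvalue of the operator and of its adjoint, with nonzero nonnegative eigenvectors.

**Lemma 4.2.** *There are a number $p=p(\Gamma,\mathcal J)\ge0$, a continuous function $h\ge0$ that is positive on $E$, and an absolutely continuous probability measure $\rho$ with support $\mathbb R_+^m$ and $\rho(\Phi)<\infty$, such that $\rho U_b=b^{-p}\rho$. Moreover, for every measurable $f$ with $|f|\le\Phi$,*
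$$b^pU_bf\in C\mathcal H\quad(b\ge2),\qquad b^pU_bf\to\rho(f)h\quad\text{pointwise as }b\to\infty.$$
*In particular, $\mathbb P_x(\tau>t)\sim h(x)t^{-p}$ for $x\in E$.*

*Proof.* Let $\mathcal B$ be the space of continuous $f$ with $f/\Phi\to0$ at infinity, normed by $\sup|f|/\Phi$. By (4.1), Lemma 4.1(iii) and the Cauchy–Schwarz inequality, the $U_b$ are uniformly bounded operators on $\mathcal B$. For the same reasons, if $f$ is measurable and $|f|\le\Phi$, then
$$U_2f\in C\mathcal H,\qquad |U_2f(x)|\le Ce^{|x|/\sqrt2}.\tag{4.2}$$
So $U_2$ is compact, by the Arzelà–Ascoli theorem. If $f\ge0$ is nonzero and continuous with compact support in the open orthant, Lemma 4.1(iv) gives $U_2f\ge cf$. The spectral radius is therefore positive, and we call it $2^{-p}$.

The Krein–Rutman theorem gives an eigenfunction $h\ge0$ and an eigenmeasure $\rho\ge0$ with $\rho(\Phi)<\infty$. The kernel of $U_2$ vanishes off $E$, so $\rho(E)>0$. By Lemma 4.1(iv), $h>0$ on $E$ and $\rho$ has full support. Normalize so that $\rho(1)=\rho(h)=1$. Since $U_21\le1$, we have $p\ge0$.

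Suppose $f$ is a complex eigenfunction whose eigenvalue has modulus $2^{-p}$. The continuous function $U_2|f|-2^{-p}|f|$ is nonnegative and has $\rho$-integral zero. Hence $U_2|f|=|U_2f|$, and $f$ has constant argument by Lemma 4.1(iv). So the eigenvalue is $2^{-p}$, and $\rho(f)\ne0$. It follows that the eigenspace is spanned by $h$. The equation $(U_2-2^{-p})f=h$ has no solution, because $\rho(h)=1$. The spectral theory of compact operators now gives $2^{pi}U_2^i\to h\otimes\rho$ in norm.

Each $U_b$ commutes with $U_2$, so $U_bh$ is a multiple of $h$. The factor is positive, bounded and multiplicative in $b$, so it equals $b^{-p}$. Consequently $\rho U_b=b^{-p}\rho$, and $b^pU_b\to h\otimes\rho$ in norm. By (4.2), the convergence and the bound $|b^pU_bf|\le C\Phi$ extend to measurable $|f|\le\Phi$. Writing $U_b=U_2U_{b/2}$ gives $b^pU_bf\in C\mathcal H$.

It remains to prove absolute continuity. Integrate $\rho U_b=b^{-p}\rho$ over $b\in(1,2)$. By Lemma 4.1(ii), $\rho$ does not charge the boundary. If $X(1)$ is an interior point, then $X(1)=X(s)+W(s,1)$ for some rational $s<1$, and each of these countably many variables has a density. Thus $\rho=2^p\rho U_2$ does not charge interior null sets. ∎

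When $m=0$, the state space is one point, and we set $p=0$ and $h=1$.

### 4.2. Nonpositive drifts

In this subsection, $(S_0,\dots,S_n)$ is any Brownian motion with nonpositive drifts whose differences $S_k-S_{k-1}$ have a nonsingular covariance matrix. Its centered version is $\bar S$. The lines of zero drift are called *critical*, and we assume that they form a nonempty set $\mathcal C=\{k_0<\dots<k_m\}$. Let $\mathcal K\subset\mathcal C$, and let $\kappa_k>0$ for $k\in\mathcal K$.

With $Z$ and $Y$ as in (2.4), put
$$X_j=Z_{k_j}-Z_{k_{j-1}}\quad(1\le j\le m),\qquad w(t)=e^{-\sum_{\mathcal K}\kappa_kY_k(t)},\qquad \mathcal E_t(f)=\mathbb E\big[w(t)f(X(t)/\sqrt t)\big].$$
Let $\Gamma$ be the covariance matrix of $(S_{k_j}-S_{k_{j-1}})_{j=1}^m$, and let $\mathcal J=\{j\ge1:k_j\in\mathcal K\}$. We use the objects $U_b,p,h,\rho$ belonging to $(\Gamma,\mathcal J)$. The constants below do not depend on $z$.

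Choose $\delta>0$ so that all noncritical drifts are at most $-2\delta$. Define
$$\Delta(t)=\sum_{i\notin\mathcal C}\max_{k\in\mathcal C}\ \sup_{0\le s\le s'\le t}\{S_i(s,s')-S_k(s,s')+\delta(s'-s)\}.$$
The maximum of a Brownian motion with negative drift has an exponential tail. A union bound over the integer part of $s$ gives
$$\mathbb P(\Delta(t)>y)\le C(1+t)e^{-cy}.\tag{4.3}$$
The definition of $\Delta$ yields the following rule.

**(M)** *Suppose stretches in $[0,t]$ of total length $T$, at most one from each noncritical line, are moved to critical lines. Then the new gain is at least the old gain plus $\delta T-\Delta(t)$.*

**Lemma 4.3.** *There is $a_0\ge1$ such that, for $a\ge a_0$, $2a\le b\le4a$ and $F\in\mathcal H$,*
$$|\mathcal E_b(F)-\mathcal E_a(U_{b/a}F)|\le Ca^{-1/32}\mathcal E_a(\Phi)+Ce^{-ca^{1/4}}e^{z_n/\sqrt a}.$$

*Proof.* For $s\in[a,b]$ and $k\in\mathcal C$, define $Z_k^0(s)$ as in (2.4), starting from the heights $Z(a)$ at time $a$ and using only the critical lines. The gaps $X^0$ of $Z^0$ form the queue of Section 4.1, started at $X(a)$. Let $I_j$ be its minima over $[a,b]$. By scaling,
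$$\mathcal E_a(U_{b/a}F)=\mathbb E\big[w(a)1\{I_j>0\ \forall j\in\mathcal J\}F(X^0(b)/\sqrt b)\big].\tag{4.4}$$
All drifts are nonpositive and $S_{k_0}$ has zero drift, so
$$|X(s)|,\ |X^0(s)|\le z_n+C\bar S^*(s).\tag{4.5}$$
By (4.3), (4.5) and Cauchy–Schwarz, the event $\Delta(b)>a^{1/4}$ contributes at most the last term in the lemma. We now assume $\Delta:=\Delta(b)\le a^{1/4}<\delta a$.

In a path on $[a,s]$ ending on a critical line, move each noncritical stretch up to the next critical line. The starting height does not decrease, so (M) gives
$$Z_k^0\le Z_k\le Z_k^0+\Delta\quad\text{on }[a,b],\qquad k\in\mathcal C.\tag{4.6}$$

Next let $k=k_j\ge1$, and consider a path attaining $Z_{k-1}(s)$, where $s\in[a,b]$. If it uses only noncritical lines, moving all of it to line $k$ gives $Z_{k-1}(s)\le Z_k(s)-\delta s+\Delta<Z_k(s)$. Otherwise $j\ge1$, and moving its stretches above $k_{j-1}$ down to $k_{j-1}$ gives $Z_{k-1}(s)\le Z_{k_{j-1}}(s)+\Delta$. Now $Y_k$ increases only when $Z_k=Z_{k-1}$. Hence $Y_{k_0}$ is constant on $[a,b]$, and for $j\ge1$, $Y_{k_j}$ increases there only when $X_j\le\Delta$.

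If $I_j>2a^{1/4}$ for all $j\in\mathcal J$, then (4.6) gives $X_j>\Delta$ on $[a,b]$ for these $j$, and so $w(b)=w(a)$. If $I_j<-2a^{1/4}$ for some $j\in\mathcal J$, then (4.6) gives $Y_{k_j}(a,b)\ge-I_j$, and so $w(b)\le e^{-ca^{1/4}}w(a)$. By Lemma 4.1(i), the event $A=\{\min_{\mathcal J}|I_j|\le2a^{1/4}\}$ has probability at most $Ca^{-1/8}$, given the past up to time $a$.

By (4.6) and $F\in\mathcal H$, the integrands in $\mathcal E_b(F)$ and in (4.4) thus differ by at most
$$Cw(a)\,\Phi(X^0(b)/\sqrt b)\,(a^{-1/32}+1_A).$$
Conditional Cauchy–Schwarz and (4.1) complete the proof. ∎

**Lemma 4.4.** *There is $H(z)\in(0,\infty)$ such that the measures $t^p\mathcal E_t$ converge weakly to $H(z)\rho$ as $t\to\infty$. For every $\varepsilon>0$, we have $t^p\,\mathbb Ew(t)\le C_\varepsilon e^{\varepsilon z_n}$ for all $t$ and $z$.*

*Proof.* Take $a\ge a_0$, $t\ge2a$ and $f\in\mathcal H$. Let $I$ be the largest integer with $2^Ia\le t/2$. Put $t_i=2^ia$ for $i\le I$, and $t_{I+1}=t$. By Lemma 4.2, all the functions $F_i=(t/t_i)^pU_{t/t_i}f$ belong to $C\mathcal H$. Set
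$$\mathcal A_i=t_i^p\mathcal E_{t_i}(F_i),\qquad \mathcal V_i=(2^ia)^p\mathcal E_{2^ia}(\Phi),\qquad N=a^pe^{z_n/\sqrt a}.$$
Then $\mathcal A_{I+1}=t^p\mathcal E_t(f)$, and $|\mathcal A_0|\le C\mathcal V_0\le CN$ by (4.5). Lemma 4.3 gives
$$|\mathcal A_{i+1}-\mathcal A_i|\le C(2^ia)^{-1/32}(\mathcal V_i+N),\qquad i\le I.$$
Taking $f=\Phi$ and $t=2^la$, we obtain $\mathcal V_l\le CN+C\sum_{i<l}2^{-i/32}\mathcal V_i$. The discrete Gronwall inequality gives $\mathcal V_l\le CN$, with $C$ independent of $a$. Hence, for general $f$ and $t$,
$$|t^p\mathcal E_t(f)-\mathcal A_i|\le CN(2^ia)^{-1/32},\qquad i\le I.\tag{4.7}$$
With $f=1$, $i=0$ and $a=\max(a_0,\varepsilon^{-2})$, this proves the stated bound for $t\ge2a$. For $t<2a$, use $w\le1$.

Let $t\to\infty$ with $i$ fixed. By Lemma 4.2 and dominated convergence, $\mathcal A_i\to\rho(f)H_i$, where $H_i=(2^ia)^p\mathcal E_{2^ia}(h)$. By (4.7) with $f=1$, the limit $H(z)=\lim t^p\mathcal E_t(1)$ exists and $H_i\to H(z)$. Then (4.7) gives $t^p\mathcal E_t(f)\to H(z)\rho(f)$ for all $f\in\mathcal H$. It also gives
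$$H(z)\ge a^p\big(\mathcal E_a(h)-Ca^{-1/32}e^{z_n/\sqrt a}\big).\tag{4.8}$$

To prove positivity, first suppose that all the gaps $z_k-z_{k-1}$ lie in $(\sqrt a,2\sqrt a)$. The event $\bar S^*(a)\le\sqrt a/(8d)$ has a positive probability that does not depend on $a$. On this event, $Z_{k-1}(s)<z_k+S_k(s)$ for $s\le a$ and every critical $k\ge1$. So $w(a)=1$ and $X(a)/\sqrt a\in[\frac12,2d]^m$. Thus $\mathcal E_a(h)\ge c$, and (4.8) is positive for a sufficiently large fixed $a$.

From an arbitrary $z$, the gaps of $Z(1)$ lie in $(\sqrt a,2\sqrt a)$ with positive probability, as in Lemma 4.1(iv). The Markov property and Fatou's lemma give $H(z)\ge\mathbb E[w(1)H((Z_k(1)-Z_0(1))_k)]>0$. ∎

## 5. Exact Tail Asymptotics for Marginal Distributions

We return to the lines of Section 3.2 and the sets in (3.1). Let $\Gamma$ be the covariance matrix of the block sums
$$\sum_{k_{j-1}<i\le k_j}B_i(1),\qquad 1\le j\le m,$$
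and let $\hat\Gamma$ be that of the same sums in reverse order. Put
$$\mathcal J=\{1\le j\le m:k_j\in\mathcal K\},\qquad \hat{\mathcal J}=\{1\le j\le m:k_{m-j}\in\mathcal K\},$$
and define
$$\beta=\frac q2+p(\Gamma,\mathcal J)+p(\hat\Gamma,\hat{\mathcal J}).\tag{5.1}$$
Under $\tilde{\mathbb P}$, Lemma 4.4 applies to the lines $S_0,\dots,S_n$ with heights $z$. It also applies to the lines $S_n,\dots,S_0$ with heights $u_n,\dots,u_0$. A hat marks the objects from the second application, whose exponent is $\hat p=p(\hat\Gamma,\hat{\mathcal J})$.

**Lemma 5.1.** *There is $C_*\in(0,\infty)$ such that $x^\beta J_{z,u}(x)\to C_*H(z)\hat H(u)$ as $x\to\infty$, for all $z,u$. For every $\varepsilon>0$ and $x\ge1$,*
$$x^\beta J_{z,u}(x)\le C_\varepsilon e^{\varepsilon(z_n+u_0)}.\tag{5.2}$$

*Proof.* **Step 1: restricting the time integral.** Put $N_t=\mathcal Z(t)-z_o-u_o\ge0$ and $x'=x+z_o+u_o-z_n$. Then $R_t\le e^{-\kappa_oN_t}$, and the argument of $g_t$ in (3.2) is $x'-vt-\eta(\bar S(t))+N_t$. At least one of this argument, $N_t$ and $\eta(\bar S(t))$ has modulus at least $|x'-vt|/3$. The expectation in (3.2) is therefore at most
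$$Ct^{-1/2}\big(e^{-c|x'-vt|}+e^{-c|x'-vt|^2/t}\big).\tag{5.3}$$
The integral of (5.3) over $t$ is bounded uniformly in $x'\in\mathbb R$.

Put $r=x/(3v)$. The bound just obtained proves (5.2) if $x$ is bounded or $z_n+u_0>r^{1/4}$. So assume that $r$ is large and $z_n+u_0\le r^{1/4}$. Call a quantity *negligible* if it decays faster than every power of $r$, uniformly in such $z,u$. By (5.3), up to a negligible error we may restrict (3.2) to
$$t=2r+\ell,\qquad |\ell-r|\le r^{2/3}.$$

**Step 2: three pieces.** Construct $S$ on $[0,t]$ from three independent pieces that do not depend on $\ell$. The two outer pieces are $S$ on $[0,r]$ and $\hat S(s)=S(t-s,t)$, $s\le r$, which have the same law. The middle piece is a copy $\omega$ of $\bar S$ on $[0,1]$, with $\bar S(r,r+\ell s)=\sqrt\ell\,\omega(s)$.

Reading paths backwards shows that $\hat Z_k(r)=\max_{l\ge k}\{G_{kl}(t-r,t)+u_l\}$ is the process (2.4) for the lines $\hat S_n,\dots,\hat S_0$. For $k\in\mathcal C$, put
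$$a_k=Z_k(r)-Z_o(r),\qquad b_k=\hat Z_o(r)-\hat Z_k(r).$$
Also put
$$\zeta_k=a_k+\sqrt\ell\,\omega_k(1)-b_k\quad(k\in\mathcal K),\qquad \bar\zeta=\max_{\mathcal K}\zeta_k,\qquad D=\mathcal Z(t)-Z_o(r)-\hat Z_o(r).$$
Since $S_o=0$, we have $\zeta_o=0$ and $D\le N_t$. We regard $\zeta$ as a point of $\mathbb R^q$. The $k$th bracket in $R_t$ equals $D-\zeta_k+Y_k(r)+\hat Y_k(r)$. Hence
$$R_t=w(r)\hat w(r)\,\psi(\zeta)\,e^{-\alpha(D-\bar\zeta)},\qquad \psi(\zeta)=e^{-\sum_{\mathcal K}\kappa_k(\bar\zeta-\zeta_k)}\le e^{-c|\zeta|}.\tag{5.4}$$

Call a pair $k\le l$ in $\mathcal C$ *admissible* unless $k=l\in\mathcal K$. Let $G_{kl}^{\mathcal C}[\omega]$ be the largest gain from $k$ to $l$ on $[0,1]$ using only the critical lines of $\omega$. Define
$$\mathcal M(a,b,\omega)=\max_{(k,l)\text{ admissible}}\{a_k+G_{kl}^{\mathcal C}[\omega]-b_l\},\qquad M=\mathcal M(a,b,\sqrt\ell\,\omega),$$
with $\max\emptyset=-\infty$. We claim that, if $\Delta(t)\le r^{1/4}$, then
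$$\max(\bar\zeta,M)\le D\le\max(\bar\zeta,M+3r^{1/4}).\tag{5.5}$$

The lower bound follows by concatenating paths. For the upper bound, take a path attaining $\mathcal Z(t)$, and let $T$ be the time it spends on noncritical lines. Move each noncritical stretch to the nearest critical line below it, or to $k_0$ if there is none. The end terms $z_j+u_l$ decrease by at most $z_n+u_0$. By (M) and optimality, $\delta T\le2r^{1/4}$, so $T<r$. The original path therefore spends positive time on a critical line in each outer piece.

Let $i\le i'$ be lines that this path occupies at times $r$ and $r+\ell$. Let $k$ be the highest critical line with $k\le i$, and $l$ the lowest with $l\ge i'$. By the previous paragraph, both exist, and the path starts at or below $k$ and ends at or above $l$.

If $(k,l)$ is not admissible, the path stays on line $k\in\mathcal K$ throughout the middle piece, and $D\le\zeta_k$. Otherwise make three moves:

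- in the first piece, move the stretches above $k$ down to $k$;
- in the last piece, move the stretches below $l$ up to $l$;
- in the middle piece, move each noncritical stretch down to the nearest critical line.

The new path has the same end terms and competes in the $(k,l)$ term of $M$. By (M), $D\le M+3\Delta(t)$. This proves (5.5).

**Step 3: upper and lower bounds.** The vector $\mathsf e=(\omega_k(1))_{k\in\mathcal K\setminus\{o\}}$ has a nondegenerate Gaussian density $\varphi$ on $\mathbb R^q$. (If $q=0$, take $\varphi=1$ and omit integrals over $\mathbb R^q$.) Write $\omega=\omega^\circ+\Lambda\mathsf e$, where $\Lambda$ is a deterministic linear map into continuous paths and $\omega^\circ$ is centered Gaussian and independent of $\mathsf e$. On the coordinates in $\mathcal K\setminus\{o\}$,
$$\mathsf e=(\zeta+b-a)/\sqrt\ell.\tag{5.6}$$
Define
$$\Xi=\eta\big(\bar S(r)+\bar S(t-r,t)\big)+\sqrt r\,\eta(\omega^\circ(1))+\eta\big((\Lambda(\zeta+b-a))(1)\big).$$
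As a function of the outer pieces, $\omega^\circ$ and $\zeta$, this does not involve $\ell$. Moreover,
$$\eta(\bar S(t))-\Xi=(\sqrt\ell-\sqrt r)\,\eta(\omega^\circ(1)),\qquad |\sqrt\ell-\sqrt r|\le r^{1/6}.$$
So, outside an event of negligible probability, both $|\eta(\bar S(t))-\Xi|$ and $\Delta(t)$ are at most $r^{1/4}$. We work outside that event.

Since $\bar\zeta\ge0$, (5.4) and (5.5) give
$$R_t\ge w(r)\hat w(r)\psi(\zeta)1\{M\le-3r^{1/4}\}.$$
If $N_t>r^{1/4}$, both sides are negligible. If $N_t\le r^{1/4}$, then $M\le D\le r^{1/4}$, so
$$R_t\le w(r)\hat w(r)\psi(\zeta)1\{M\le3r^{1/4}\},$$
and the argument of $g_t$ is within $3r^{1/4}$ of $v(r-\ell)-\Xi$.

Let $g_t^+(y)$ and $g_t^-(y)$ be the supremum and infimum of $g_t$ on $[y-3r^{1/4},y+3r^{1/4}]$. Change variables from $\mathsf e$ to $\zeta$. Up to negligible errors, $J^-\le J_{z,u}(x)\le J^+$, where
$$J^\pm=r^{-q/2}\,\tilde{\mathbb E}\Big[w(r)\hat w(r)\int_{\mathbb R^q}\psi(\zeta)Q^\pm\,d\zeta\Big]\tag{5.7}$$
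and, with $\mathsf e$ given by (5.6),
$$Q^\pm=\int_{|\ell-r|\le r^{2/3}}\Big(\frac r\ell\Big)^{q/2}\varphi(\mathsf e)\,1\Big\{\mathcal M\Big(\frac a{\sqrt\ell},\frac b{\sqrt\ell},\omega^\circ+\Lambda\mathsf e\Big)\le\pm\frac{3r^{1/4}}{\sqrt\ell}\Big\}\,g^\pm_{2r+\ell}\big(v(r-\ell)-\Xi\big)\,d\ell.$$
Since $g^\pm_{2r+\ell}(y)\le Cr^{-1/2}e^{-cy^2/r}$, we have $Q^\pm\le C$. The outer pieces are independent, so the bound in Lemma 4.4 proves (5.2).

**Step 4: the limit.** Fix $z$ and $u$. Let $\mathbb P_r$ be the probability measure proportional to $w(r)\hat w(r)\,d\tilde{\mathbb P}\,\psi(\zeta)\,d\zeta$. By Lemma 4.4, under $\mathbb P_r$,
$$\big(a/\sqrt r,\ b/\sqrt r,\ \omega^\circ,\ \zeta\big)\Rightarrow(\mathbf a,\mathbf b,\omega^\circ,\zeta).$$
The four limits are independent, $\mathbf a_o=\mathbf b_o=0$, the gaps of $\mathbf a$ have law $\rho$, and the gaps of $\mathbf b$ in reverse order have law $\hat\rho$.

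Also $\Xi/r^{2/3}\to0$ in $\mathbb P_r$-probability. Indeed, the last two terms of $\Xi$ are $O(\sqrt r)$ in probability. The first is centered Gaussian with variance $O(r)$ under $\tilde{\mathbb P}$, and the density of the outer pieces under $\mathbb P_r$ is $O(r^{p+\hat p})$.

Put $\mathbf e=(\mathbf b_k-\mathbf a_k)_{k\in\mathcal K\setminus\{o\}}$ and $\mathbf M=\mathcal M(\mathbf a,\mathbf b,\omega^\circ+\Lambda\mathbf e)$. We need two facts about $\mathbf M$.

First, $\mathbf M\ne0$ almost surely. For an admissible pair, the linear form $\mathbf a_k-\mathbf b_l$ does not vanish identically on the subspace $\{\mathbf e=0\}$. Since $\rho\otimes\hat\rho$ has a density, this form has an atomless conditional law given $(\mathbf e,\omega^\circ)$. The rest of the $(k,l)$ term of $\mathbf M$ is a function of $(\mathbf e,\omega^\circ)$.

Second, $\mathbf M<0$ with positive probability. Take $\mathbf a$ with all gaps equal to $2$, take $\mathbf b_k=\mathbf a_k+1\{k\notin\mathcal K\}$, and take $\omega^\circ=0$. This point lies in the support of the limit law, and there $\mathbf M\le-1$. The claim follows by continuity of $\mathcal M$.

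Now use an almost surely convergent representation of the variables above. Because $\Xi/r^{2/3}\to0$, the integral of the factor $g^\pm$ in $Q^\pm$ tends to $1/v$. Because $\mathbf M\ne0$, the other factors converge uniformly in $\ell$. Hence $Q^\pm\to v^{-1}\varphi(\mathbf e)1\{\mathbf M<0\}$. Bounded convergence, (5.7) and Lemma 4.4 prove the lemma, with
$$C_*=\frac{(3v)^\beta}{v}\,\mathbb E[\varphi(\mathbf e);\mathbf M<0]\int_{\mathbb R^q}\psi(\zeta)\,d\zeta.\qquad∎$$

We can now prove the main result.

**Theorem 5.1.** *Let $d\ge2$, let (2.2) hold, and let $\Sigma$ be positive definite. Suppose that $\Sigma$ has nonnegative entries or, more generally, that (A) holds. Then there is $C_0\in(0,\infty)$ such that*
$$\mathbb P(L_d>x)\sim C_0\,x^{-\beta}e^{-\alpha x},\qquad x\to\infty,$$
*where $\alpha=\max\{\theta_d:0\le\theta_1\le\dots\le\theta_d,\ \gamma(\theta)\le0\}$ and $\beta$ is given by (5.1).*

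*Proof.* By Lemmas 3.2 and 5.1, dominated convergence applies in Lemma 3.3. As $x\to\infty$ outside a null set,
$$x^\beta e^{\alpha x}\,\mathbb P(T^u>x)\to C_u:=C_*\,e^{-\sum_k\kappa_ku_k}\hat H(u)\int e^{\langle\theta,y\rangle}H(z)\,V_d(dy)\in(0,\infty).\tag{5.8}$$
The left side is right-continuous in $x$, so the null set can be dropped. Take $u=0$. ∎

The first $k$ nodes form a tandem queue themselves. For nonnegative covariances, the theorem therefore covers each of the marginals $L_2,\dots,L_d$, while $L_1$ is exponential.

We next evaluate $\beta$. The harmonic functions used below are classical; see [1, 7] for cones and [20] for oblique reflection in a wedge.

**Theorem 5.2.** *The exponent (5.1) has the following values.*

*(i) If $m=0$, then $\beta=0$. If $m=1$, then $\beta=\frac12$ for $q=0$ and $\beta=\frac32$ for $q=1$.*

*(ii) Let $m=2$. Let $A_0,A_1,A_2$ be the angles of the triangle in $L^2(\mathbb P)$ at its vertices $P_j=\sum_{i\le k_j}B_i(1)$, $j=0,1,2$. Then*
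$$\beta=\begin{cases}\dfrac12+\dfrac{A_j}{2A_1},&\mathcal K=\{k_j\},\\[2mm] 1+\dfrac{\pi}{2A_1},&q=1,\\[2mm] 1+\dfrac\pi{A_1},&q=2.\end{cases}$$
*Parts (i) and (ii) cover every case with $d\le3$.*

*(iii) For each $\Sigma$ and almost every stable $\mu$, we have $\mathcal K=\mathcal C$. If $\mathcal K=\mathcal C$ and $m\ge2$, then*
$$\beta=1+\sqrt{\lambda_*+(m/2-1)^2},$$
*where $\lambda_*$ is the principal Dirichlet eigenvalue of the spherical domain $\mathbb S^{m-1}\cap\Gamma^{-1/2}(0,\infty)^m$.*

*(iv) Let $\Sigma$ be diagonal, and put $\chi(s_1,\dots,s_l)=p(\operatorname{diag}(s_1,\dots,s_l),\{l\})$ and $\chi(\emptyset)=0$. Cut the sequence $(\Gamma_{11},\dots,\Gamma_{mm})$ after each index in $\mathcal J$. This gives blocks $\mathbf s_1,\dots,\mathbf s_q$ and a possibly empty remainder $\mathbf s_*$. With an arrow denoting reversal,*
$$\beta=\chi(\overleftarrow{\mathbf s_*})+\sum_{i=1}^q\Big(\frac12+\chi(\mathbf s_i)+\chi(\overleftarrow{\mathbf s_i})\Big).$$
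*In particular, $\beta=3q/2$ when $\mathcal K=\mathcal C$.*

*Proof.* Suppose $f\ge0$ is nonzero, continuous and homogeneous of degree $a$, and $P_tf=f$ for all $t$. Then $U_bf=b^{-a/2}f$. Integrating against $\rho$ gives $p=a/2$. The functions $1$ and $x_1$ show that $p(\Gamma,\emptyset)=0$ and $p(\Gamma,\{1\})=\frac12$. This proves (i).

For (iii), fix $\mathcal K\subsetneq\mathcal C$. Since $v=\langle\theta,\Sigma\theta\rangle/(2\alpha)$, the vector $\mu=\Sigma\theta-\nu$ is a smooth function of $(\kappa_k)_{k\in\mathcal K}$ and $(v_k-v)_{k\notin\mathcal C}$. These are fewer than $d$ variables, so such $\mu$ form a null set.

If $\mathcal K=\mathcal C$, all faces kill. Up to linear maps, both zero-drift queues are then standard Brownian motion killed on leaving $\Gamma^{-1/2}(0,\infty)^m$. The principal spherical eigenfunction extends to a positive harmonic function of degree $a>0$, where $a(a+m-2)=\lambda_*$. So $\beta=m/2+a$, as claimed.

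For (ii), identify the plane of the triangle with $\mathbb R^2$, and write $x_j=\langle P_j-P_{j-1},y\rangle$ for $j=1,2$. In the coordinate $y$, the queue is a standard Brownian motion reflected in a wedge of angle $A_1$. Choose polar coordinates $(\varrho,\phi)$ so that the face $x_2=0$ is $\phi=0$ and the face $x_1=0$ is $\phi=A_1$. Let $f=\varrho^a\sin(a\phi)$. The choice $a=\pi/A_1$ gives $p(\Gamma,\{1,2\})=\pi/(2A_1)$.

Reflection on $x_1=0$ preserves $x_1+x_2$, so its direction is orthogonal to $P_2-P_0$. This last vector has polar angle $\pi/2-A_2$, while $\nabla f$ has polar angle $\pi/2-(a-1)\phi$. For $a=1+A_2/A_1$, the derivative of $f$ in the direction of reflection therefore vanishes on that face. Also $f\ge0$, because $aA_1<\pi$. By Itô's formula and polynomial growth, $f$ is a martingale along the process stopped at $x_2=0$. Hence
$$p(\Gamma,\{2\})=\frac{A_1+A_2}{2A_1}.$$
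Reversal exchanges $A_0$ and $A_2$. Substituting in (5.1) and using $A_0+A_1+A_2=\pi$ gives (ii).

For (iv), the regulators $Y_j$, $j\in\mathcal J$, vanish before $\tau$. So $\{\tau>t\}$ is the intersection of independent survival events, one for each block $\mathbf s_i$, and $p=\sum_i\chi(\mathbf s_i)$. By Remark 3.1, $k_0=0\in\mathcal K$. In the reversed queue, each nonempty reversed block, including the remainder, therefore ends at a killing node. Thus $\hat p=\chi(\overleftarrow{\mathbf s_*})+\sum_i\chi(\overleftarrow{\mathbf s_i})$. If $\mathcal K=\mathcal C$, the remainder is empty and each block has length one. ∎

**Corollary 5.1.** *For independent inputs, every pair of sets with $0\in\mathcal K\subset\mathcal C\subset\{0,\dots,n\}$ occurs, even with all $\mu_i>0$. For three independent inputs, the set of possible exponents $\beta$ is exactly*
$$\{0\}\cup[\tfrac12,1)\cup\{\tfrac32,2,3\}.$$

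*Proof.* Fix $\sigma_1,\dots,\sigma_n$. Put $\kappa_k=1\{k\in\mathcal K\}$, $v=\langle\theta,\Sigma\theta\rangle/(2\theta_d)$ and $v_k=v+\varepsilon1\{k\notin\mathcal C\}$. These determine $\theta$, $\nu$ and $\mu=\Sigma\theta-\nu$, and $\gamma(\theta)=0$. For small $\varepsilon$ and large $\sigma_d$, all $\mu_i$ are positive. By Lemma 3.1, $\theta$ is the dominant point.

For $d=3$ and $m=2$, we have $A_1=\pi/2$ and $A_0=\arctan(\sigma_2/\sigma_1)$. Now apply Remark 3.1 and Theorem 5.2(i),(ii). ∎

**Remark 5.1.** The following examples satisfy the assumption $\mu_i>0$ of [5]. Each dominant point can be checked directly with Lemma 3.1.

| $\Sigma$ | $\mu$ | $\theta$ | $\mathcal K$ | $\mathcal C$ | $\beta$ |
|---|---|---|---|---|---|
| $I$ | $(1,2,2)$ | $(1,2,5)$ | $\{0,1,2\}$ | $\{0,1,2\}$ | $3$ |
| $\operatorname{diag}(1,1,4)$ | $(1,1,1)$ | $(1,1,1)$ | $\{0\}$ | $\{0,1,2\}$ | $3/4$ |
| $I$ | $(2,1,2)$ | $(\frac32,\frac32,2+\sqrt{17/2})$ | $\{0,2\}$ | $\{0,2\}$ | $3/2$ |

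The first two powers are not among those in Theorem 5.2 of [5]. Let $z^{max}$ be the largest third coordinate on $\{\gamma=0\}$. For independent inputs, the power $3$ holds on the whole open set $0<\mu_1/\sigma_1^2<\mu_2/\sigma_2^2<z^{max}$. In the third example, the two candidates of [5] for the decay rate are $z^{max}=5$ and $z^*=7/3$, whereas $\alpha=2+\sqrt{17/2}$.

## 6. Tail Behaviours of Joint Stationary Distributions

The vector $u$ carried through the proofs gives the following joint asymptotics.

**Theorem 6.1.** *Assume the hypotheses of Theorem 5.1.*

*(i) For fixed $u_0\ge\dots\ge u_n=0$, with $C_u$ as in (5.8),*
$$\mathbb P(L_{k+1}+\dots+L_d>x+u_k,\ 0\le k\le n)\sim C_u\,x^{-\beta}e^{-\alpha x}.$$

*(ii) Suppose also that $\theta_1>0$, as is always the case for independent inputs. Given $L_d>x$, the vector $(L_1,\dots,L_n,L_d-x)$ converges in law as $x\to\infty$. In the limit, the last coordinate is exponential with rate $\alpha$ and is independent of the others.*

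*Proof.* Part (i) is (5.8). For (ii), put $T_k=L_{k+1}+\dots+L_d$, so that $T_0\ge\dots\ge T_n$. For any $u'\in\mathbb R_+^{n+1}$,
$$\{T_k>x+u_k'\ \text{for all }k\}=\{T^u>x+u_n'\},\qquad u_k=\max_{l\ge k}u'_l-u'_n.$$
By (i), the conditional joint survival function of $(T_k-x)_k$ converges pointwise. Lemma 4.4 and (5.8) give $C_u\le C_\varepsilon e^{-(\theta_1-\varepsilon)u_0}$, so the conditional laws are tight. They therefore converge.

For a continuity set $A$ of the limit of $L'=(L_1,\dots,L_n)$ and $y\ge0$,
$$\mathbb P(L'\in A,\ L_d>x+y\mid L_d>x)=\mathbb P(L'\in A\mid L_d>x+y)\,\frac{\mathbb P(L_d>x+y)}{\mathbb P(L_d>x)}.$$
The ratio tends to $e^{-\alpha y}$, which proves the last assertion. ∎

**Remark 6.1.** Theorem 6.1 of [5] asserts that the joint tail is asymptotic to a multiple of the product of the marginal tails. This fails for $\Sigma=I$ and $\mu=(1,2,2)$. The marginal decay rates are then $2$, $2+\sqrt5$ and $5$.

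Suppose that, on $[0,x/\sqrt3]$, $\xi$ stays within $\varepsilon x$ of the linear path from $0$ to $(1+4\varepsilon)(x,x,x)$. By (2.1), all three contents exceed $x$ at the final time, whatever the initial state. Schilder's lower bound and $\varepsilon\downarrow0$ give
$$\liminf_{x\to\infty}x^{-1}\log\mathbb P(L_1>x,L_2>x,L_3>x)\ge-(5+3\sqrt3)>-(9+\sqrt5).$$

## 7. Concluding Remarks

Theorem 5.1 gives the exact marginal tails of the stable tandem queue in every dimension, for nondegenerate inputs that are independent or nonnegatively correlated. Two questions remain.

1. When $m\ge3$ and $\mathcal K\ne\mathcal C$, Lemma 4.2 characterizes the exponents in (5.1) as principal eigenvalues. We have no general closed form for them. For independent inputs, Theorem 5.2 evaluates them when all blocks have length at most two.

2. With negative correlations, condition (A) can fail, and it cannot simply be omitted. Take $d=2$, $\Sigma_{11}=\Sigma_{22}=2$, $\Sigma_{12}=-1$ and $\mu=(1,0)$. Then $\theta=(1,1)$ and $\gamma(\theta^{[1]})=0$, and (5.1) gives $\beta=\frac12$. However, this model satisfies the skew-symmetry condition of [14], so $L_2$ is exponential. Exact asymptotics without (A) are not treated here.
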